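# Beyond K+1: What Is the Exact Price of Anarchy of Engagement Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study user welfare in a top-$K$ recommendation system whose creators are paid for engagement and may act in groups. For constant user attention and softmax temperature $\beta\ge1$, Yu, Yao and Pan (2025) placed the worst-case Price of Anarchy (PoA) between $1+(K-1)e^{-1/\beta}$ and $K+1$. We give an exact formula for every $\beta>0$ and every $K\ge4$. The PoA equals $K+1$ down to a critical temperature $1/(\ln K+\ln\ln K+1+o(1))$, and below it the PoA rises towards $2K$. The formula extends to users who attend only to the first $\tau$ items. Groups leave the worst case unchanged unless $\tau=2$ or $\tau=K=3$, where they can increase it, by at most $2\beta$. For arbitrary nonincreasing attention and every $K$, we show that the PoA is exactly $K+1$ whenever $1/\beta\le\ln(eK)+\ln\ln(eK)$. We also determine its zero-temperature limit and its leading term for large $K$, uniformly in the temperature and the attention scores.

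## 1. Introduction

A recommendation platform influences what is produced through the way it pays creators. Under engagement rewards, the utility a user draws from her list is divided among the creators on that list. Total revenue then equals user welfare. Each creator, or each company managing several creators, still cares only about its own part, so equilibria can be inefficient.

Yu, Yao and Pan (2025) measure this inefficiency in the Content Creator Competition ($C^3$) game with groups. Their main welfare guarantee (Theorem 5.4) is $\mathrm{PoA}\le K+1$, assuming $\beta\ge1$ and equal attention to all $K$ items. Their lower bound (Theorem 5.5) is $1+(K-1)e^{-1/\beta}$, which is about $K/e$ at $\beta=1$. This leaves a gap in the range they cover. It also leaves open lower temperatures and decaying attention, both of which appear in their simulations.

We first treat users who attend equally to their top $\tau\le K$ items. We express the worst-case PoA as an explicit maximum over one integer and one real number. The upper bound covers coarse correlated equilibria under every partition into groups, and it is approached by strict pure equilibria of individual creators. The only exceptions are $\tau=2$ and $\tau=K=3$, and we prove that they are necessary.

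We then turn to arbitrary attention. The bound $K+1$ turns out to be tight, and it holds down to temperatures of order $1/\ln K$. At lower temperatures it can fail by a factor close to two. If $R$ is the total attention relative to the first position, then

$$\mathrm{PoA}=K+R\,(1-\beta\ln K)_+ +O\!\left(\frac{K\ln\ln K}{\ln K}\right).$$

## 2. Related Work

Yao et al. (2023a) introduced the $C^3$ framework and proved a PoA below 2 when user utility is the log-sum-exp of the listed scores. Yao et al. (2023b) studied the design of rewarding mechanisms in this framework. The closest work is that of Yu, Yao and Pan (2025), whose model and equilibrium concept we adopt. Besides the bounds above, they prove $\mathrm{PoA}\le2$ for binary relevance and attention as $\beta\to0$. We know of no later improvement of their general bounds.

Their proof compares a group's revenue with its marginal contribution and then uses submodularity, in the manner of Vetta (2002). We keep the smoothness framework of Roughgarden (2015), but bound the revenue from a deviation directly.

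Our lower bounds use the known device of giving each player two actions and rotating the players through a set of roles. Paccagnan, Chandan and Marden (2018) use two-action instances and a single-resource inequality to compute the exact PoA of resource allocation games. Ferguson et al. (2023) symmetrize over all orderings of the players to handle coalitional deviations. In those games a resource's value depends on the number of players using it, whereas here we must optimize over real scores that compete for $K$ slots.

Equilibria among fixed coalitions were studied by Hayrapetyan, Tardos and Wexler (2006) for congestion games, and by Liu, Chong and Pezeshki (2016) for submodular utility systems.

## 3. Preliminary

An instance $\mathcal G$ of the game of Yu, Yao and Pan (2025) has the following parts.

1. **Users and creators.** There is a finitely supported distribution of users and there are $n\ge K$ creators. Creator $i$ picks $s_i$ from an action set $\mathcal S_i$. Users and actions are vectors in the unit ball of $\mathbb R^d$.

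2. **Relevance.** A function $\sigma$ with values in $[0,1]$ scores each action for each user. A profile $s$ thus gives each user a score vector $z\in[0,1]^n$.

3. **Matching.** The user's list $T$ contains $K$ creators with the highest scores, with ties broken uniformly at random. Write $\theta=1/\beta$. A listed creator $i$ has share $e^{\theta z_i}/\sum_{j\in T}e^{\theta z_j}$, and all other creators have share zero.

4. **User welfare.** Given attention scores $r_1\ge\dots\ge r_K\ge0$, the user's utility is $\pi(z)=\sum_{k\le K}r_kz_{(k)}$, where $z_{(k)}$ is the $k$-th largest score. Welfare $W(s)$ is the mean utility over users. We normalize $r_1=1$ and put $R_m=r_1+\dots+r_m$ and $R=R_K$.

5. **Engagement reward.** A creator's utility is the mean over users of $\pi(z)$ times its share.

6. **Groups.** The creators are partitioned into groups. Group $\ell$ chooses its members' actions jointly and receives the sum $Q_\ell$ of their utilities. Hence $\sum_\ell Q_\ell=W$.

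**Definition 3.1** (GCCE and PoA). A distribution $\alpha$ over profiles is a *group coarse correlated equilibrium* (GCCE) if $\mathbb E_\alpha Q_\ell(s)\ge\mathbb E_\alpha Q_\ell(s'_\ell,s_{-\ell})$ for every group $\ell$ and joint action $s'_\ell$. The PoA of $\mathcal G$ is the optimal welfare divided by the infimum of $\mathbb E_\alpha W$ over all partitions and their GCCEs.

For fixed $K$, $\beta$ and $r$, let $\mathrm{PoA}_r$ be the supremum of the PoA over all instances with positive optimal welfare. Let $\mathrm{PoA}^{\rm ind}_r\le\mathrm{PoA}_r$ be the same supremum when every group is a single creator.

Whenever a score $t$ is under discussion, we abbreviate $a=e^{\theta t}$ and $b=e^{\theta}$.

## 4. $C^3$ Games with Cutoff Attention

Two kinds of users drive the worst case. The first has a nearly worthless list. A creator who offers her mildly relevant content receives only about $1/K$ of the value created, because the rest goes to the other listed creators. Such users contribute $K$ to the PoA.

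The second kind has $m$ excellent items and nothing else of value. Items of relevance $t<1$ would improve her list considerably. At low temperature, however, the excellent items take almost all of the reward, so nobody supplies the others. Such users contribute the term $\mu_\tau$ defined next.

**Definition 4.1** (Cutoff attention). Attention has *cutoff* $\tau\in\{1,\dots,K\}$ if $r_1=\dots=r_\tau=1$ and all later scores vanish. We then write $\pi_\tau$ and $\mathrm{PoA}_\tau$. For integers $1\le m<K$ and $t\in[0,1]$, let

$$\phi(m,t)=\frac1m\left[t-\frac{K(m+t)\,e^{t/\beta}}{m\,e^{1/\beta}+e^{t/\beta}+K-m-1}\right].$$

Set $\mu_1=1$, and for $\tau\ge2$ set

$$\mu_\tau=\max\Big\{1,\ \max_{1\le m<\tau}\ \max_{0\le t\le1}\ \tau\,\phi(m,t)\Big\}.$$

We call $(K,\tau)$ *exceptional* if $\tau=2$ or $\tau=K=3$.

### 4.1. Individual creators

**Theorem 4.2.** *For all $1\le\tau\le K$ and $\beta>0$,*

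$$\mathrm{PoA}^{\rm ind}_\tau=K+\mu_\tau.$$

*This value is approached by strict pure Nash equilibria of games with $2K+1$ creators and two actions per creator.*

### 4.2. Group PoA $=$ individual PoA

**Theorem 4.3** (Exact PoA under engagement reward). *If $(K,\tau)$ is not exceptional, then for every $\beta>0$,*

$$\mathrm{PoA}_\tau=K+\mu_\tau.$$

*In particular, under constant attention the worst-case PoA is $K+\mu_K$ for every $K\ge4$.*

Both theorems are proved in Appendix A.5. The difficulty with groups is that members who deviate together dilute each other's shares and can push each other off the list. Their joint revenue may be less than the sum of their separate revenues. We control it by interpolating between two extreme lists, one whose lower positions have score zero and one whose lower positions all have the group's average score.

### 4.3. Group PoA $\ne$ individual PoA

**Theorem 4.4.** *If $(K,\tau)$ is exceptional, then*

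$$K+\mu_\tau\le\mathrm{PoA}_\tau\le K+\mu_\tau+2\beta,$$

*and the first inequality is strict whenever $\mu_\tau>1$.*

The proof is in Appendix A.6. For fixed $t<1$ we have $\phi(1,t)\to t$ as $\beta\to0$. Hence $\mu_\tau>1$ at all small temperatures when $\tau\ge2$, and no exceptional pair can be added to Theorem 4.3.

## 5. General Attention and PoA

We now allow any attention scores. Define

$$\gamma=\sup\{u\in[0,1]:u\,e^{(1-u)/\beta}>K\},$$

with $\gamma=0$ if the set is empty.

**Theorem 5.1** (Upper bound). *For every $K$, $r$ and $\beta>0$,*

$$K+1\le\mathrm{PoA}_r\le K+1+(R-1)\gamma\le K+1+(R-1)(1-\beta\ln K)_+ .$$

*Moreover:*

1. *If $1/\beta\le\ln(eK)+\ln\ln(eK)$, then $\mathrm{PoA}_r=K+1$.*
2. *If $K\ge4$, then $\mathrm{PoA}_r\le K+\mu_K$. Thus constant attention is a worst case at every temperature.*

Item 1 includes every $\beta\ge1$ and every $K$. It therefore closes the gap between Theorems 5.4 and 5.5 of Yu, Yao and Pan (2025) over their whole range of $K$ and $\beta$. The next result shows that the additional term at low temperature is needed.

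**Theorem 5.2** (Lower bound). *For every $K$, $r$ and $0<\beta\le2$,*

$$\mathrm{PoA}^{\rm ind}_r\ge K+R(1-\beta\ln K)-\beta R\ln\frac{2eK}{\beta R}.$$

**Corollary 5.3.** *For fixed $K$ and $r$, $\lim_{\beta\to0}\mathrm{PoA}_r=K+R$. For all $K\ge2$, all $r$ and all $\beta>0$,*

$$-\frac{K\ln(2e\ln K)}{\ln K}\le\mathrm{PoA}_r-K-R(1-\beta\ln K)_+\le1.$$

**Corollary 5.4** (Critical temperature). *Under constant attention, each $K\ge2$ has a threshold $\beta_K>0$ such that the worst-case PoA equals $K+1$ for $\beta>\beta_K$ and exceeds $K+1$ for $\beta<\beta_K$. As $K\to\infty$,*

$$1/\beta_K=\ln K+\ln\ln K+1+o(1).$$

The condition in item 1 of Theorem 5.1 is thus optimal up to an additive $o(1)$. The proofs for this section are in Appendix B.

## 6. Numerical Example

The default simulation parameters of Yu, Yao and Pan (2025) are $K=5$ and $\beta=0.1$. For $K=5$, Theorem 5.1 gives a worst-case PoA of exactly 6 for all $\beta\ge0.29$ and all attention scores. At $\beta=0.1$ we have

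$$5\,\phi(1,0.56)=5\left[0.56-\frac{7.8\,e^{5.6}}{e^{10}+e^{5.6}+3}\right]>2.32.$$

The worst case under constant attention therefore exceeds $7.32$, so the guarantee $K+1$ does not extend to these parameters. This is consistent with the near-optimal welfare they observe on their particular instances.

## 7. Conclusion

We determined the worst-case PoA of engagement rewards at every temperature for all non-exceptional cutoffs, and above an asymptotically sharp threshold for all attention scores. Two low-temperature values remain open. For the exceptional pairs with groups we know the PoA to within $2\beta$, and for general attention we know it to leading order. Our lower bounds use creator-specific action sets, as the model permits. A common action set may allow better guarantees.

# Appendix

## A. Proofs for Section 4

Fix $K$, $\tau$ and $\beta$. For $0\le m<\tau$, put $k=\min\{\tau,K-m\}$, so that $\tau-m\le k\le\tau$. For $1\le m<\tau$ and $t\in[0,1]$, define

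$$\psi(m,t)=\frac1m\left[t-\frac k\tau\cdot\frac{Ka\,(m+(\tau-m)t)}{mb+(K-m)a}\right],\qquad \nu_\tau=\max\Big\{\mu_\tau,\ \max_{m,t}\tau\psi(m,t)\Big\},$$

with $\nu_1=1$. We will prove $\mathrm{PoA}_\tau\le K+\nu_\tau$ and compare $\nu_\tau$ with $\mu_\tau$.

### A.1. Two extreme lists

**Lemma A.1.** *Let $0\le m<\tau$, $t\in(0,1]$ and $x_1,\dots,x_m\in[0,1]$, with $x_1=\max_ix_i\ge t$ if $m\ge1$. Put $X=\sum_ix_i$, $Z=\sum_ie^{\theta x_i}$ and*

$$N_0=X+t,\quad D_0=Z+a+K-m-1,\qquad N_1=X+(\tau-m)t,\quad D_1=Z+(K-m)a.$$

*(a) We have $KaN_0/D_0\ge t-\mu_\tau X/\tau$.*

*(b) If every $x_i\ge t$, then $KaN_1/D_1\ge(\tau/k)(t-\nu_\tau X/\tau)$.*

*Proof.* If $m=0$, then $k=\tau$ and both left-hand sides are at least $t$. Assume $m\ge1$. We use two observations.

*Concavity.* If $A\ge0$ and $B\ge e^{\theta x_1}$, then $v\mapsto(A+v)/(B+e^{\theta v})$ is concave on $[0,x_1]$. Its second derivative is

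$$-\frac{\theta e^{\theta v}\left[2(B+e^{\theta v})+\theta(A+v)(B-e^{\theta v})\right]}{(B+e^{\theta v})^3}\le0.$$

Hence both $N_0/D_0$ and $N_1/D_1$ are concave in each $x_i\in[0,x_1]$ with $i\ge2$.

*Scaling.* Let $(N,D)$ be either pair, and suppose $KaN/D<t$. Since $N\ge t$, we have $D/a>K$. Multiply $t$ and all $x_i$ by $\kappa$. Then $D/a$ is a sum of $K$ exponentials of linear functions of $\kappa$. It is convex, equals $K$ at $\kappa=0$ and exceeds $K$ at $\kappa=1$, so it is nondecreasing for $\kappa\ge1$. Thus scaling by $\kappa\ge1$ multiplies $KaN/D$ by at most $\kappa$.

(a) Suppose $G=t-\mu_\tau X/\tau-KaN_0/D_0>0$. By concavity, we can move $x_2,\dots,x_m$ one at a time to $0$ or $x_1$ without decreasing $G$. Deleting a zero coordinate, and lowering $m$ by one, does not change $G$. So we may assume that all coordinates equal $x_1$. Since $G>0$ implies $KaN_0/D_0<t$, scaling by $1/x_1$ keeps $G$ positive. This gives $\tau\phi(m,t/x_1)>\mu_\tau$, a contradiction.

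(b) Suppose $G=\tau t-\nu_\tau X-k\,KaN_1/D_1>0$. Since $\tau t-\nu_\tau X\le(\tau-m)t\le kt$, positivity of $G$ implies $KaN_1/D_1<t$. By concavity, we may assume that each of $x_2,\dots,x_m$ equals $t$ or $x_1$.

Deleting one of these coordinates that equals $t$ leaves $N_1$ and $D_1$ unchanged, lowers $X$ by $t$, and raises $k$ by at most one. It therefore increases $G$ by at least $t-KaN_1/D_1>0$. So again we may assume that all coordinates equal $x_1$. Scaling by $1/x_1$ gives $\tau\psi(m,t/x_1)>\nu_\tau$, a contradiction. $\square$

### A.2. Comparing $\nu_\tau$ with $\mu_\tau$

**Lemma A.2.** *If $(K,\tau)$ is not exceptional, then $\nu_\tau=\mu_\tau$. If it is exceptional, then $\nu_\tau\le\mu_\tau+2\beta$. If $K\ge4$, then $\nu_\tau\le\mu_K$ for every $\tau$.*

*Proof.* It suffices to consider $(m,t)$ with $\tau\psi(m,t)>1$. Put

$$N=m+(\tau-m)t,\quad D=mb+(K-m)a,\quad E=\frac k\tau\cdot\frac{KaN}{D},\quad \eta=1-\frac m\tau.$$

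Then $\psi(m,t)=(t-E)/m$ and $t-E>m/\tau$.

**Step 1: lowering $t$.** Since $Kk/\tau\ge K-m$, we have $ED\ge(K-m)aN$. Equivalently, $Emb\ge(K-m)a(N-E)$. Also $K-m\ge K\eta$, and

$$N-E>m+(\tau-m-1)t+m/\tau\ge m(1+\eta).$$

Therefore

$$E\ge K\eta(1+\eta)\,e^{-\theta(1-t)}.\tag{1}$$

Let $\omega=\ln\frac{2}{\eta(1+\eta)}>0$ and $t'=t-\beta\omega$. If $t'\ge0$, then (1) gives

$$\phi(1,t')\ge t'-2Ke^{-\theta(1-t')}\ge t-E-\beta\omega.\tag{2}$$

If $t'<0$, then $t-E-\beta\omega<0$. In both cases $\tau\psi(m,t)\le\mu_\tau+\tau\omega\beta$. For $m=1$, the factor $\tau\omega$ equals $2\ln(8/3)<2$ when $\tau=2$, and $3\ln(9/5)<2$ when $\tau=3$. This settles $m=1$ for the exceptional pairs.

**Step 2: a bound for $K\ge3$.** Put $v=(1-t)/\eta\ge0$. From $1-t+E<\eta$ and (1), we get $v+3e^{-\theta\eta v}<1$. The minimum of $v+3e^{-3v}$ is $(1+\ln9)/3>1$, so $\theta\eta>3$. Moreover,

$$\omega=\ln\frac1\eta+\ln\frac2{1+\eta}\le\frac{1-\eta}{\eta}+\frac{1-\eta}{1+\eta}\le\frac{3(1-\eta)}{2\eta}.$$

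Hence $\beta\omega<m/(2\tau)<(t-E)/2$. So $t'>0$, and (2) yields

$$\phi(1,t')\ge(t-E)/2.\tag{3}$$

If $m\ge2$, then $K\ge\tau\ge3$, and (3) gives $\psi(m,t)\le\phi(1,t')$. This settles $m\ge2$ for all pairs.

**Step 3: $m=1$ and $3\le\tau<K$.** Here $k=\tau$, so $E=KaN/D<t$. Put $D_0=b+a+K-2$, which is at least $D-Ka$. Then

$$1+t\le N-t<\frac ND(D-Ka)\le\frac ND\,D_0.$$

Thus $\phi(1,t)\ge t-E=\psi(1,t)$.

**Step 4: $m=1$ and $\tau=K\ge4$.** Here $k=K-1$, $N=1+kt$ and $E=kaN/D$. With $D_0$ as in Step 3, we have $D_0\ge D-(k-1)a$, so $ED_0/a\ge kN-(k-1)E$. Using $0<E<t-1/K$,

$$kN-(k-1)E-K(1+t)\ge\frac{k^2-2K}{K}+(k^2-2k)\Big(t-\frac1K\Big)\ge0.$$

Hence $E\ge K(1+t)a/D_0$, and again $\phi(1,t)\ge\psi(1,t)$.

These steps prove the first two claims. For the third, let $K\ge4$. By definition $\mu_\tau\le\mu_K$, so only $\tau=2$ needs attention. There (3) gives $2\psi(1,t)=2(t-E)\le K\phi(1,t')\le\mu_K$. $\square$

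### A.3. The deviation of one group

**Lemma A.3.** *Let $x,z\in[0,1]^n$ agree outside a group $\mathcal C$, and fix any top-$K$ list for $z$. Let $q$ be $\pi_\tau(z)$ times the total share of $\mathcal C$. For $0\le h\le\min\{\tau,|\mathcal C|\}$, let $Y$ be the sum of the $h$ largest entries of $z$ on $\mathcal C$. Then*

$$Y-Kq\le\frac h\tau\,\nu_\tau\,\pi_\tau(x).$$

*If $|\mathcal C|=1$, the same holds with $\mu_\tau$ in place of $\nu_\tau$.*

*Proof.* Write $\Pi=\pi_\tau(x)$ and $c=\nu_\tau/\tau\ge1/\tau$. Scores below refer to $z$.

**Step 1: setup.** Call the $h$ highest-scoring members of $\mathcal C$ *targets*, preferring listed members in ties. Let $g$ be the number of listed targets, and call the other $K-g$ listed creators *rivals*. If $g<h$, then all rivals lie outside $\mathcal C$. If $g=0$, then $Y\le h\Pi/\tau$: either $h=0$, or $K$ outsiders score at least as much as every target.

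Assume $g\ge1$. Let $t$ be the mean score of the listed targets. Let $s$ be the mean score of the unlisted targets, with $s=0$ if there are none. Every listed score is at least $s$, and

$$Y=gt+(h-g)s\le ht.$$

Call a rival *high* if its score exceeds $t$, and let $m$ be the number of high rivals. They all lie outside $\mathcal C$. If $t=0$ or $m\ge\tau$, then again $Y\le h\Pi/\tau$. That inequality implies both claims, so assume $t>0$ and $m<\tau$. Define $X,Z,N_0,D_0,N_1,D_1$ from the high rivals as in Lemma A.1, and note that $X\le\Pi$.

In the list, replace the score of each listed target by $t$. For the resulting $K$ numbers, let $N$ be the sum of the $\tau$ largest and let $D$ be the sum of all their softmax weights. Since $\pi_\tau$ is convex and symmetric, $\pi_\tau(z)\ge N$. By Jensen's inequality, the original weights of the listed targets sum to at least $ga$, so their share is at least $ga/D$. Hence

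$$Kq\ge g\Lambda,\qquad\text{where }\Lambda=KaN/D.\tag{4}$$

**Step 2: interpolation.** Put $\delta=t-cX$. If $\delta\le0$, then $Y\le ht\le ch\Pi$, so assume $\delta>0$.

Set aside the high rivals and one target. The remaining $K-m-1$ numbers lie in $[s,t]$. Write their mean as $\lambda t$, with $\lambda=1$ if there are none. Then $s\le\lambda t$. The largest $\tau-m-1$ of them sum to at least $(\tau-m-1)\lambda t$. Also, $e^{\theta v}\le1+(a-1)v/t$ for $v\in[0,t]$. Thus

$$N\ge(1-\lambda)N_0+\lambda N_1,\qquad D\le(1-\lambda)D_0+\lambda D_1.$$

It follows that

$$\frac ND\ge(1-\lambda')\frac{N_0}{D_0}+\lambda'\frac{N_1}{D_1},\qquad\lambda'=\frac{\lambda D_1}{(1-\lambda)D_0+\lambda D_1}.$$

Since $D_1\ge D_0$, we have $\lambda'\ge\lambda$. Lemma A.1 now gives

$$\Lambda\ge\delta+(\tau/k-1)\lambda\delta.\tag{5}$$

**Step 3: unlisted targets.** By (4), it suffices to show that

$$Y-ch\Pi=g(t-c\Pi)+(h-g)(s-c\Pi)$$

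is at most $g\Lambda$. If $g=h$ or $s\le c\Pi$, it is at most $g\delta\le g\Lambda$.

Otherwise $g<h$ and $s>c\Pi\ge\Pi/\tau$. All $K-g$ rivals are then outsiders with score at least $s$, so there are fewer than $\tau$ of them. Hence $\Pi\ge X+ls$, where $l=K-g-m$. Put $\delta'=s-cX$, so that $0<\delta'\le\lambda\delta$. Using $h\le\tau$ and $c\tau\ge1$,

$$Y-ch\Pi\le gt+(\tau-g)s-c\tau\Pi\le g\delta+(\tau-g)\delta'-ls.$$

Since $cX\ge ms/\tau$ and $k\ge\tau-m$, we have $\delta'\le ks/\tau$. Also $l\ge k-g\ge0$. So $ls\ge(k-g)\tau\delta'/k$, and (5) gives

$$Y-ch\Pi\le g\delta+g(\tau/k-1)\delta'\le g\Lambda.$$

This proves the first claim.

**Step 4: a single creator.** Return to the end of Step 1 with $|\mathcal C|=h=g=1$. We must show $\Lambda\ge t-\mu_\tau\Pi/\tau$. If $m=0$, then $D\le Ka$ and $\Lambda\ge t$, so assume $m\ge1$. If $\tau=K$, apply Lemma A.1(a) to all $K-1$ rivals, whose scores sum to at most $\Pi$.

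By Lemma A.2 and the first claim, only $\tau=2<K$ remains, and there $m=1$. Let $v\le t$ be the second-highest rival score. Then

$$\Pi\ge X+v,\qquad N=N_0\ge2t,\qquad D\le D_0+Kav/t.$$

Put $\delta_0=t-\mu_2X/2\le t$. We may assume $\delta_0>0$. Lemma A.1(a) gives $1/\Lambda\le1/\delta_0+v/(2t^2)$. Therefore

$$\Lambda\ge\delta_0-\frac{\delta_0^2\,v}{2t^2}\ge\delta_0-\frac v2\ge t-\frac{\mu_2\Pi}2.\qquad\square$$

### A.4. Lower-bound instances

**Lemma A.4.** *For every $r$, $\mathrm{PoA}^{\rm ind}_r\ge K+1$. Moreover, for integers $1\le m<K$ and $1\le h\le K$ and for $t\in(0,1]$,*

$$\mathrm{PoA}^{\rm ind}_r\ge K+\frac{R_ht-K\Delta}{R_m},\qquad\text{where }\Delta=\frac{h\,(R_m+r_{m+1}t)\,a}{mb+a+K-m-1}.$$

*Proof.* Any finite table of scores in $[0,1]$ can be realized in the model. With $d$ users, take the users to be the standard basis of $\mathbb R^d$, represent each action by its score vector divided by $\sqrt d$, and let $\sigma$ be $\sqrt d$ times the inner product, clipped to $[0,1]$. We also leave user masses unnormalized, which affects neither equilibria nor welfare ratios.

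We prove the second bound first. We may assume $R_ht>K\Delta$, since otherwise it follows from the first bound. Then $\Delta<1\le R_m$. Fix $0<w<K(R_m-\Delta)$ and a small $\varepsilon>0$.

There are $n=2K+1$ creators, each with two actions, *stay* and *switch*. A template has $K+1$ *incumbent* roles, which score zero on switching, and $K$ *entrant* roles, which score zero on staying. Their other scores are as follows.

| Template | Incumbents who stay | Entrants who switch | Mass |
|---|---|---|---|
| A | all score $\varepsilon^2$ | one scores $\varepsilon$, the rest $0$ | $w/\varepsilon$ |
| B | $m$ score $1$, the rest $\varepsilon$ | $h$ score $t$, the rest $0$ | $1$ |

For each template and each of the $n$ cyclic assignments of creators to roles, create one user of the stated mass. Every creator then holds every role of each template exactly once.

If all creators stay, each earns $R_m+o(1)$ as $\varepsilon\to0$. Suppose one creator switches. Wherever its new score is zero it is unlisted, because at least $K$ others have positive scores. It therefore earns $w/K+o(1)$ from A and $\Delta+o(1)$ from B. Since $w/K+\Delta<R_m$, staying is a strict Nash equilibrium for small $\varepsilon$.

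This equilibrium has welfare $n(R_m+o(1))$, whereas the profile in which everyone switches has welfare $n(R_ht+w)$. Let $\varepsilon\to0$ and then $w\uparrow K(R_m-\Delta)$ to obtain the second bound.

For the first bound, use the same construction with $m=h=K$ and $t<1$. An entrant who switches alone is now unlisted in B, so the argument applies with $\Delta=0$. It gives the lower bound $K+t$, and we let $t\uparrow1$. $\square$

### A.5. Proof for Theorems 4.2 and 4.3

*Proof.* Lemma A.4 with $h=\tau$ and $m<\tau$ gives $\mathrm{PoA}^{\rm ind}_\tau\ge K+\mu_\tau$, using instances of the stated form. The value $t=0$ can be ignored because $\phi(m,0)<0$.

For the upper bound, fix a partition, two profiles $s$ and $s^*$, and a user. Let $x$ and $y$ be her score vectors under $s$ and $s^*$. Choose $\tau$ creators with the largest entries of $y$, and let $h_\ell$ of them belong to group $\ell$. Let $q_\ell$ be the revenue of group $\ell$ from this user under $(s^*_\ell,s_{-\ell})$.

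Apply Lemma A.3 to each group with $h=h_\ell$, average over tie-breaking, and sum. Since $\sum_\ell h_\ell=\tau$,

$$\pi_\tau(y)\le K\sum_\ell q_\ell+\nu_\tau\,\pi_\tau(x).\tag{6}$$

Now average over users and over $s\sim\alpha$, where $\alpha$ is a GCCE. Using $\sum_\ell Q_\ell=W$,

$$W(s^*)\le K\sum_\ell\mathbb E_\alpha Q_\ell(s^*_\ell,s_{-\ell})+\nu_\tau\,\mathbb E_\alpha W(s)\le(K+\nu_\tau)\,\mathbb E_\alpha W(s).\tag{7}$$

Hence $\mathrm{PoA}_\tau\le K+\nu_\tau$, and Lemma A.2 gives Theorem 4.3. If all groups are single creators, Lemma A.3 lets us replace $\nu_\tau$ by $\mu_\tau$, which gives Theorem 4.2. $\square$

### A.6. Proof for Theorem 4.4

*Proof.* The two weak inequalities follow from Theorem 4.2, inequality (7) and Lemma A.2. Suppose $\mu_\tau>1$.

The maximum defining $\mu_\tau$ is attained at $m=1$. For $\tau=2$ there is no other choice. For $\tau=K=3$ we have $\phi(2,t)<\psi(2,t)$, so (3) rules out $m=2$. Since $\phi(1,0)\le0$ and $\phi(1,1)\le0$, there is a $t\in(0,1)$ with

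$$\mu_\tau=\tau t-K\Delta,\qquad\Delta=\frac{\tau(1+t)a}{b+a+K-2}<1.$$

Consider template B with $m=1$ and $h=\tau$. If its $\tau$ active entrants switch together, their joint revenue tends, as $\varepsilon\to0$, to

$$\Delta'=\frac{(1+(\tau-1)t)\,ka}{b+ka+K-1-k},\qquad k=\min\{\tau,K-1\}.$$

In each exceptional case $\Delta'<\Delta$:

- For $K=\tau=2$, we have $\Delta'=\Delta/2$.
- For $\tau=2<K$, the numerators agree and the denominator of $\Delta'$ is larger by $a-1>0$.
- For $K=\tau=3$, the denominator is again larger by $a-1$, and $2(1+2t)\le3(1+t)$.

We must also deter deviations by part of a group. Take $L=2K+1$ groups of $\tau$ creators each, and pad the templates with idle roles that always score zero. Arrange the roles into $L$ blocks of size $\tau$, with non-idle roles in distinct blocks except as specified below.

- Template A is unchanged.
- In template B, one incumbent's score is raised from $\varepsilon$ to $2\varepsilon$. This *partner* shares a block with the incumbent of score 1.
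- Template B′ equals B, except that the $\tau$ active entrants form one block.

Put $D=b+K-1$. Fix $0<\zeta<1/(\tau^2D)$ and $w>0$ such that

$$w/K+(1-\zeta)\Delta+\zeta\Delta'<1.\tag{8}$$

Give A, B and B′ total masses $Lw/\varepsilon$, $L(1-\zeta)$ and $L\zeta$. Spread each mass uniformly over all assignments of creators to roles that map groups onto blocks.

Suppose $j$ members of one group switch while everyone else stays, and put $p=j/\tau$. By symmetry, the group's revenue from a template is obtained by summing over the blocks, with a uniformly random set of $j$ roles switching in the block considered. We compute limits as $\varepsilon\to0$.

In B and B′, the top incumbent earns $b/D$ if it stays. Its partner earns $1/D$ if both stay, and zero otherwise. The other incumbents contribute $(1-p)(K-2)/D$. So the incumbent roles contribute

$$1-p-\frac{j(\tau-j)}{\tau(\tau-1)D}.$$

The entrant roles contribute $pw/K$ in A and $p(1-\zeta)\Delta$ in B. In B′ they contribute zero if $j=0$, exactly $\zeta\Delta'$ if $j=\tau$, and at most $\zeta\tau$ in general.

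The total is 1 for $j=0$. For $j=\tau$ it is less than 1 by (8). For $0<j<\tau$ we have $j(\tau-j)\ge\tau-1$, so the total is at most $1-1/(\tau D)+\zeta\tau<1$. Thus staying is a strict equilibrium among the groups for small $\varepsilon$, and in particular a GCCE.

The ratio of the all-switch welfare to the equilibrium welfare tends to $\tau t+w$. Letting $w$ approach the bound in (8) gives

$$\mathrm{PoA}_\tau\ge K+\mu_\tau+K\zeta(\Delta-\Delta')>K+\mu_\tau.\qquad\square$$

## B. Proofs for Section 5

### B.1. Proof for Theorem 5.1

*Proof.* The lower bound is part of Lemma A.4. For the upper bound, we first show that in the setting of Lemma A.3,

$$Y-Kq\le h\max\{\pi_\tau(x)/\tau,\ \gamma\|x\|_\infty\}.\tag{9}$$

We use the notation of Step 1 of that proof. The cases dismissed there satisfy $Y\le h\Pi/\tau$, so we may assume (4).

**Case 1: $\Lambda\ge t$.** Then $Y-Kq\le(h-g)s$, which is zero if $g=h$. If $g<h$, all rivals are outsiders with score at least $s$, so $\Pi\ge(\tau-g)s$. Since $h-g\le h(\tau-g)/\tau$, we obtain $(h-g)s\le h\Pi/\tau$.

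**Case 2: $\Lambda<t$.** From $N\ge X+t$ and $D\le Z+Ka$, we get $KaX<tZ$. So some high rival has a score $v\in(t,1]$ with $Kav<te^{\theta v}$. For $u=t/v$, this gives

$$K<ue^{\theta v(1-u)}\le ue^{\theta(1-u)}.$$

Hence $u\le\gamma$, and $Y\le ht\le h\gamma\|x\|_\infty$. This proves (9).

Summing (9) over the groups as in Appendix A.5, and using $\gamma\|x\|_\infty\le\pi_\tau(x)$, gives

$$\pi_\tau(y)-K\sum_\ell q_\ell\le\max\{\pi_\tau(x),\tau\gamma\|x\|_\infty\}\le\pi_\tau(x)+(\tau-1)\gamma\|x\|_\infty.\tag{10}$$

Put $d_\tau=r_\tau-r_{\tau+1}\ge0$, with $r_{K+1}=0$. Then

$$\pi=\sum_\tau d_\tau\pi_\tau,\qquad\sum_\tau d_\tau=1,\qquad\sum_\tau\tau d_\tau=R.$$

Lists and shares do not depend on attention, so the revenue $q^r_\ell$ under $r$ is the same combination of the cutoff revenues. Averaging (10) with weights $d_\tau$ and using $\|x\|_\infty\le\pi(x)$ yields

$$\pi(y)\le K\sum_\ell q^r_\ell+\big(1+(R-1)\gamma\big)\pi(x).$$

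The argument of (7) now gives $\mathrm{PoA}_r\le K+1+(R-1)\gamma$. For $u\le1$, the inequality $ue^{\theta(1-u)}>K$ forces $u<1-\beta\ln K$. Hence $\gamma\le(1-\beta\ln K)_+$.

For item 1, the maximum of $ue^{\theta(1-u)}$ over $[0,1]$ is nondecreasing in $\theta$, and it equals $e^{\theta-1}/\theta$ for $\theta\ge1$. At $\theta=\ln(eK)+\ln\ln(eK)$ this value is $K\ln(eK)/\theta\le K$. So $\gamma=0$ throughout the stated range.

For item 2, Lemma A.2 lets us replace $\nu_\tau$ by $\mu_K$ in (6) for every $\tau$. Average with weights $d_\tau$ and argue as in (7). $\square$

### B.2. Proof for Theorem 5.2

*Proof.* Put $t=1-\beta\ln\frac{2K^2}{\beta R}$. Since $\beta R\le2K$, we have $t\le1$. The claimed bound equals $K+R(t-\beta)$. If $K=1$ or $t\le0$, it follows from $\mathrm{PoA}^{\rm ind}_r\ge K+1$. Otherwise, apply Lemma A.4 with $m=1$ and $h=K$. There $K\Delta\le2K^2e^{-\theta(1-t)}=\beta R$, which gives the claim. $\square$

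### B.3. Proof for Corollary 5.3

*Proof.* The limit and the upper estimate follow from Theorems 5.1 and 5.2. For $\beta>1/\ln K$, the lower estimate follows from $\mathrm{PoA}_r\ge K+1$.

For $\beta\le1/\ln K<2$, put $v=\beta R/K\le1/\ln K$. The error term in Theorem 5.2 is $Kv\ln(2e/v)$. This is increasing in $v$ on $(0,2]$, so it is at most $K\ln(2e\ln K)/\ln K$. $\square$

### B.4. Proof for Corollary 5.4

*Proof.* Let $\beta<\beta'$. Multiplying all scores by $\beta/\beta'$ turns an instance at temperature $\beta'$ into one at temperature $\beta$ with the same shares and proportional utilities. So the worst-case PoA is nonincreasing in $\beta$. It equals $K+1$ for large $\beta$ and tends to $2K>K+1$ as $\beta\to0$. Hence $\beta_K$ exists and is positive.

Item 1 of Theorem 5.1 gives

$$1/\beta_K\ge\ln(eK)+\ln\ln(eK)\ge\ln K+\ln\ln K+1.$$

Conversely, fix $\varepsilon>0$ and let $1/\beta=\ln K+\ln\ln K+1+\varepsilon$. Taking $m=1$ and $t=\beta$,

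$$K\phi(1,\beta)\ge K\left[\beta-\frac{(1+\beta)e^{-\varepsilon}}{\ln K}\right]=\big(1-e^{-\varepsilon}-o(1)\big)\frac K{\ln K}.$$

This exceeds 1 for large $K$. By Theorem 4.2 the PoA then exceeds $K+1$, so $1/\beta_K\le\ln K+\ln\ln K+1+\varepsilon$. $\square$
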